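# Deterministically estimating frequency differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two parties holding frequency vectors $x,y\in\{1,\dots,m\}^n$. One of them must output a vector $\hat f$ with
$$\|\hat f-(x-y)\|_\infty\le \epsilon\|x-y\|_p .$$
For general data streams, Ganguly showed that this guarantee deterministically costs on the order of $n^{2-2/p}/\epsilon^2$ counters when $1<p<2$ and $\epsilon$ is not too small, and $\Omega(n)$ counters when $p\ge2$. We determine how far two parties can improve on these bounds. For $1\le p<\infty$, $n^{-1/p}\le\epsilon\le1/8$ and $m\ge n^4$, the deterministic communication complexity is
$$\Theta\Big(\min\Big\{\frac p{p-1},\ \log(2\epsilon n^{1/p})\Big\}\cdot\frac{n^{1-1/p}}{\epsilon}\cdot\log m\Big)$$
bits, with absolute constants. The lower bound holds for any number of rounds. It is attained by a single non-linear message, given unbounded computation.

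We also give two polynomial-time constructions, which we do not claim are optimal. Take $p=2$ and constant $\epsilon\le 1/8$. Separately computed deterministic sketches of $x$ and $y$ of size $\tilde O(n^{5/6})$ suffice, whereas linear sketches need $\Omega(n)$ rows. Space $\tilde O(n^{2/3})$ suffices for a stream that lists $x$ in index order and then subtracts $y$, with one update per coordinate each time.

## 1 Introduction

The problem $\mathrm{ApproxFreq}_p(\epsilon)$ asks for every coordinate of a frequency vector $f\in\mathbb Z^n$ to within $\epsilon\|f\|_p$. Ganguly [7] determined its deterministic space complexity over general streams, up to logarithmic factors. His proof replaces an arbitrary algorithm by a linear one. It then shows that a subspace whose vectors all satisfy $\|z\|_\infty\le\epsilon\|z\|_p$ has large codimension.

Negative updates often arise from a single subtraction. For example, a provider may summarize last month's usage $x$, and later compare the summary with this month's usage $y$ to find the customers whose usage changed sharply. We denote by $\mathrm{ApproxDiff}_p(\epsilon)$ the corresponding communication problem. Alice holds $x\in[m]^n$, Bob holds $y\in[m]^n$, and Bob must solve $\mathrm{ApproxFreq}_p(\epsilon)$ for $f=x-y$. Here $[m]=\{1,\dots,m\}$. The permitted error may be far smaller than either vector, so estimating $x$ and $y$ separately does not solve the problem.

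*Review of bounds for $\mathrm{ApproxFreq}_p(\epsilon)$.* For deterministic algorithms that are correct on all streams, the space complexity is $\tilde\Theta(\epsilon^{-2})$ for $p=1$ [6, 8, 15] and $\tilde\Theta(n^{2-2/p}\epsilon^{-2})$ for $1<p<2$ [7], as long as these quantities are below $n$. It is $\tilde\Theta(n)$ for $p\ge2$ [7]. The tilde hides logarithmic factors. All these upper bounds are linear sketches. To our knowledge, sending such a sketch was also the best deterministic protocol for $\mathrm{ApproxDiff}_p(\epsilon)$ with large $m$.

Restricted streams can be easier than linear sketching, as Kallaugher and Price [10] showed. For insert-only streams, the Misra–Gries algorithm [14] uses $O(n^{1-1/p}/\epsilon)$ counters. Kamath, Price and Woodruff [11] proved a lower bound of $\Omega(n^{1-1/p}/\epsilon)$ bits for heavy hitters in that model. Their argument divides the stream among many players, about $\sqrt n$ of them when $p=2$ and $\epsilon$ is constant.

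The same paper gives an $\ell_2$ algorithm with $O((L/\epsilon)^{2/3})$ words for strict turnstile streams of $L$ unit updates. In our setting $L$ can be of order $nm$, so that algorithm saves nothing. The paper also notes that signed heavy hitters have an easy $\Omega(n)$ lower bound, and that the argument does not extend to the $\ell_\infty/\ell_2$ guarantee studied here.

*Contributions.* Throughout, $n\ge2$, $1\le p<\infty$ and $0<\epsilon\le1/8$. Let $q=p/(p-1)$, with $q=\infty$ when $p=1$, and let $B=\epsilon n^{1/p}$. For $B\ge1$ define
$$h=\min\{q,\ln(eB)\},\qquad \Gamma=\frac{hn}{B}=\frac{h\,n^{1-1/p}}{\epsilon}.$$
For $B<1$ put $\Gamma=n$. The constants in the three theorems below are absolute.

**Theorem 1.** *For $m\ge n^4$, the deterministic communication complexity of $\mathrm{ApproxDiff}_p(\epsilon)$ is $\Theta(\Gamma\log m)$. The lower bound holds for any number of rounds. The upper bound uses one message from Alice to Bob, with no bound on computation time.*

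The table compares Theorem 1 with the bounds for general streams. Both columns count words of $\log m$ bits, and $\epsilon$ is assumed large enough that neither entry exceeds $n$.

| Fixed $p$ | General streams | Two parties |
|---|---|---|
| $p=1$ | $\tilde\Theta(1/\epsilon^2)$ | $\Theta(\log(2\epsilon n)/\epsilon)$ |
| $1<p<2$ | $\tilde\Theta(n^{2-2/p}/\epsilon^2)$ | $\Theta(n^{1-1/p}/\epsilon)$ |
| $p\ge2$ | $\tilde\Theta(n)$ | $\Theta(n^{1-1/p}/\epsilon)$ |

Thus, for $1<p<2$, two parties need exactly the square root of the number of counters in [7], up to a constant factor. In particular, the bounds of [6, 7] cannot be proved by dividing a stream between two players.

For $p=1$, the deterministic message is asymptotically no longer than the randomized Count-Min sketch [2]. At $p=1$, a one-way lower bound of order $\epsilon^{-1}\log^2 n$ for heavy hitters was already known [9].

In Theorem 1, Bob uses all of $y$. The next two results show that non-linearity still helps when he cannot.

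**Theorem 2.** *Let $\epsilon\ge n^{-1/p}$. There is a deterministic map $\mathrm{sk}:\mathbb Z^n\to\{0,1\}^*$ such that, for all $x,y\in\mathbb Z^n$, a vector $\hat f$ with $\|\hat f-(x-y)\|_\infty\le\epsilon\|x-y\|_p$ can be computed from $\mathrm{sk}(x)$ and $\mathrm{sk}(y)$ alone. Encoding and decoding take polynomial time, and $\mathrm{sk}(x)$ has length*
$$O\big(n^{1-\frac1{2p+2}}\,\epsilon^{-\frac p{2p+2}}\,\log n\,\log(n+n\|x\|_\infty)\big).$$

A *two-sweep stream* consists of the updates $(1,x_1),\dots,(n,x_n)$ in this order, followed by the $n$ updates $(i,-y_i)$ in any order, where $x,y\in[m]^n$. This is a special case of the difference streams of [5].

**Theorem 3.** *Let $\epsilon\ge n^{-1/p}$ and $m\ge n^4$. On two-sweep streams, $\mathrm{ApproxFreq}_p(\epsilon)$ has a deterministic one-pass polynomial-time algorithm using $O((n/\epsilon)^{p/(p+1)}\log n\log m)$ bits. Every deterministic $t$-pass algorithm for these streams needs $\Omega(\Gamma\log m/t)$ bits.*

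For constant $\epsilon$, Theorem 2 is polynomially smaller than any linear sketch for every fixed $p\ge2$. The upper bound of Theorem 3 is polynomially below the bound for general streams for every fixed $p>\sqrt2$. We do not know whether either upper bound is optimal.

*Organization.* Section 2 relates protocols to sets whose differences have no large coordinate. Section 3 proves the lower bounds by an isoperimetric argument, and Section 4 gives the constructions. Two auxiliary lemmas are proved in the Appendix.

## 2 Review: Protocols and Flat Sets

A deterministic protocol of cost $D$ has at most $2^D$ transcripts, and the inputs producing a given transcript form a rectangle. Bob's output is a function of the transcript and $y$, and is not charged to the cost.

Call $C\subseteq\mathbb R^n$ *$\epsilon$-flat* if
$$\|x-y\|_\infty\le\epsilon\|x-y\|_p\qquad\text{for all }x,y\in C .$$
Let $\chi(\epsilon)$ be the least number of $\epsilon$-flat sets that cover $[m]^n$. The following lemma is an instance of the classical connection between side information and graph colouring [16].

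**Lemma 1.** *Every protocol for $\mathrm{ApproxDiff}_p(\epsilon)$ costs at least $\log_2\chi(\epsilon)$ bits. One message of $\lceil\log_2\chi(\epsilon/2)\rceil$ bits suffices.*

*Proof.* Group the vectors $x$ by the transcript on input $(x,x)$. If $x$ and $y$ lie in one group, then $(x,y)$ and $(y,y)$ have the same transcript. Bob must output $0$ on $(y,y)$, so he outputs $0$ on $(x,y)$. Hence every group is $\epsilon$-flat.

Conversely, fix a cover by $(\epsilon/2)$-flat subsets of $[m]^n$. Alice names a set $C$ containing $x$. Bob finds $x'\in C$ minimizing $\|x'-y\|_p$ and outputs $x'-y$. His error is
$$\|x'-x\|_\infty\le\tfrac\epsilon2\big(\|x'-y\|_p+\|x-y\|_p\big)\le\epsilon\|x-y\|_p .\qquad\square$$

Linear sketches correspond to flat subspaces. Suppose that $A$ is an integer matrix and that $Ax$ and $Ay$ determine a valid estimate for all $x,y\in\mathbb Z^n$. If $Az=0$, the inputs $(z,0)$ and $(0,0)$ both receive the estimate $0$. By scaling and continuity, $\ker A$ is $\epsilon$-flat.

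For $p\ge2$, the trace argument of [7] now applies. The orthogonal projection $\Pi$ onto $\ker A$ satisfies $\Pi_{ii}\le\epsilon\|\Pi e_i\|_2=\epsilon\sqrt{\Pi_{ii}}$. Therefore $\dim\ker A\le\epsilon^2n$, and $A$ has at least $(1-\epsilon^2)n$ rows.

## 3 Lower bounds for $\mathrm{ApproxDiff}_p$

In this section we bound the size of an arbitrary flat set. We show that its neighbourhoods grow in volume by a factor $e^{\Omega(\Gamma)}$, in a smoothed sense, whenever the radius is multiplied by 5. There are $\Omega(\log m)$ such steps before the neighbourhoods extend appreciably beyond the box.

In Lemmas 2–5, assume $B\ge1$. Then $n\ge8$ and $B\le n/8$, so
$$1\le h\le\ln n,\qquad 2\le\ln n. \tag{1}$$
Fix a non-empty $\epsilon$-flat set $C\subseteq[m]^n$. For $y\in\mathbb R^n$, let $d(y)$ be the $\ell_p$ distance from $y$ to $C$, and let $\pi(y)$ be the lexicographically first nearest point. For $r,\lambda>0$ put
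$$V(r)=\operatorname{vol}\{y:d(y)\le r\},\qquad Z(\lambda)=\int_{\mathbb R^n}e^{-\lambda d(y)}\,dy=\int_0^\infty e^{-t}\,V(t/\lambda)\,dt. \tag{2}$$
The function $Z$ is positive, finite and decreasing.

**Lemma 2.** *For all $\lambda>0$, $Z(\lambda/5)\ge nZ(\lambda)$.*

*Proof.* We claim that the $n$ sets $\{d\le r\}+4re_i$ are pairwise disjoint. Suppose that $y+4re_i=y'+4re_j$ with $i\ne j$ and $d(y),d(y')\le r$. Then
$$z=\pi(y')-\pi(y)=4r(e_i-e_j)+w,\qquad \|w\|_p\le2r .$$
So $\|z\|_\infty\ge2r$ and $\|z\|_p\le10r$, which contradicts flatness since $\epsilon\le1/8$.

All these sets lie in $\{d\le5r\}$. Hence $V(5r)\ge nV(r)$, and (2) gives the lemma. $\square$

Let $\mu$ be the probability measure with density $e^{-\lambda d}/Z(\lambda)$. The function $d$ is 1-Lipschitz for the $\ell_p$ norm. It is therefore differentiable almost everywhere, with $\|\nabla d\|_q\le1$. The next lemma says that $d$ must vary quickly in direction $i$ if most of $\mu$ can be moved off itself by a short shift in that direction.

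**Lemma 3.** *Let $G$ be measurable and disjoint from $G+ae_i$, where $a>0$, and let $\beta=1-\mu(G)$. Then*
$$\frac{a\lambda}{h}\big(\mathbb E_\mu|\partial_id|^h\big)^{1/h}\ge1-\beta-\beta^{1/h}.$$

*Proof.* Let $u=(e^{-\lambda d}/Z(\lambda))^{1/h}$. This function is Lipschitz, and $\partial_iu=-(\lambda/h)\,u\,\partial_id$ almost everywhere. Integrating along $e_i$ and applying Minkowski's inequality gives
$$\|u-u(\cdot+ae_i)\|_{L^h}\le a\|\partial_iu\|_{L^h}=\frac{a\lambda}h\big(\mathbb E_\mu|\partial_id|^h\big)^{1/h}.$$
Restrict the norm on the left to $G$. By the triangle inequality, it is at least
$$\mu(G)^{1/h}-\mu(G+ae_i)^{1/h}\ge(1-\beta)-\beta^{1/h}.\qquad\square$$

**Lemma 4.** *For all $\lambda>0$, $\ \ln\big(Z(\lambda/5)/Z(\lambda)\big)\ge\max\{\Gamma/288,\ \ln n\}$.*

*Proof.* Put $\Delta=\ln(Z(\lambda/2)/Z(\lambda))$ and $r=2(\Delta+h+2)/\lambda$. By Markov's inequality,
$$\mu\{d>r\}\le e^{-\lambda r/2}\,\mathbb E_\mu e^{\lambda d/2}=e^{-\lambda r/2+\Delta}=e^{-h-2}.$$
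Define
$$G_i=\{y: d(y)\le r,\ |y_i-\pi(y)_i|\le4\epsilon r\},\qquad\beta_i=1-\mu(G_i).$$

A point with $d(y)\le r$ lies outside at most $(4\epsilon)^{-p}=n(4B)^{-p}$ of the sets $G_i$. Moreover, $(4B)^{-p}\le1/(4B)\le e^{1-h}/4$, because $h\le\ln(eB)$. Therefore
$$\frac1n\sum_i\beta_i\le e^{-h}\big(e^{-2}+e/4\big)\le e^{-h}.$$
By concavity of $t\mapsto t^{1/h}$,
$$\frac1n\sum_i\big(1-\beta_i-\beta_i^{1/h}\big)\ge1-\frac2e>\frac14. \tag{3}$$

Next, suppose that $y$ and $y+te_i$ both lie in $G_i$. Then
$$\pi(y+te_i)-\pi(y)=te_i+w,\qquad\|w\|_p\le2r,\quad|w_i|\le8\epsilon r .$$
Flatness gives $|t|-8\epsilon r\le\epsilon(|t|+2r)$, so $|t|\le10\epsilon r/(1-\epsilon)<12\epsilon r$. Thus Lemma 3 applies to each $G_i$ with $a=12\epsilon r$.

Since $1\le h\le q$ and $\|\nabla d\|_q\le1$, concavity and the power mean inequality give
$$\frac1n\sum_i\big(\mathbb E_\mu|\partial_id|^h\big)^{1/h}\le\Big(\mathbb E_\mu\,\frac1n\sum_i|\partial_id|^h\Big)^{1/h}\le n^{-1/q}. \tag{4}$$
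Average Lemma 3 over $i$ and use (3) and (4). We obtain $12\epsilon r\lambda\, n^{-1/q}/h\ge1/4$, that is, $\lambda r\ge\Gamma/48$. By the choice of $r$,
$$\Delta+h+2\ge\Gamma/96 .$$

Let $\Delta'=\ln(Z(\lambda/5)/Z(\lambda))$. Monotonicity gives $\Delta\le\Delta'$, and Lemma 2 gives $\ln n\le\Delta'$. By (1), $\Delta+h+2\le3\Delta'$. $\square$

**Lemma 5.** *If $m\ge n^4$, then $|C|\le m^{\,n-c\Gamma}$ for an absolute constant $c>0$.*

*Proof.* The open unit cubes centred at the points of $C$ are disjoint, and $d\le n/2$ on them. Hence $Z(1/n)\ge e^{-1/2}|C|$.

On the other hand, $V(r)\le(m+2r)^n\le m^ne^{2rn/m}$. By (2), $Z(\lambda)\le2m^n$ whenever $\lambda\ge4n/m$.

Let $J=\lfloor\log_5(m/(4n^2))\rfloor$. Since $m/(4n^2)\ge\sqrt m/4\ge16$, we have $J\ge1$ and $J=\Omega(\log m)$. Let $\gamma=\max\{\Gamma/288,\ln n\}\ge2$. Applying Lemma 4 $J$ times gives
$$e^{J\gamma}e^{-1/2}|C|\le Z(5^{-J}/n)\le2m^n .$$
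Finally, $\ln(2\sqrt e)<1.2\le0.6J\gamma$, so $|C|\le m^ne^{-0.4J\gamma}$. $\square$

*Proof (Of the lower bounds in Theorems 1 and 3).* If $B\ge1$, Lemma 5 gives $\chi(\epsilon)\ge m^{c\Gamma}$. If $B<1$, then $\|z\|_\infty\le\epsilon\|z\|_p\le B\|z\|_\infty$ forces $z=0$, so $\chi(\epsilon)=m^n$. In both cases Lemma 1 gives the bound $\Omega(\Gamma\log m)$.

A $t$-pass algorithm with $S$ bits for two-sweep streams yields a protocol of cost $(2t-1)S$, in which Alice and Bob each simulate one sweep. Hence $S=\Omega(\Gamma\log m/t)$. $\square$

## 4 Upper Bounds

*An optimal protocol.* At each scale we form clusters of small $\ell_\infty$ diameter that are far apart in $\ell_p$. The method is ball carving, as used for consistent hashing [3]. We carve with a product density supported on a cube, an idea from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [12]. The following lemma, proved in the Appendix, supplies a density whose cost matches Lemma 4 for every $p$.

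**Lemma 6.** *Let $B\ge16$ and $R=8/\epsilon$. There are integrable functions $F,F^+:\mathbb R^n\to[0,\infty)$ such that*

1. *$F$ vanishes outside $[-1,1]^n$, and $\int F>0$;*
2. *$F(x+w)\le F^+(x)$ for all $x$ and all $w$ with $\|w\|_p\le R$;*
3. *$\int F^+\le e^{96\Gamma}\int F$.*

**Lemma 7.** *Let $B\ge16$, $R=8/\epsilon$ and $T>0$. There is a random set $C_T\subseteq[m]^n$ that contains each point with probability at least $e^{-96\Gamma-1}$, and such that any $x,y\in C_T$ with $\|x-y\|_p\le RT$ satisfy $\|x-y\|_\infty\le2T$.*

*Proof.* Take a Poisson process of pairs $(c,u)\in\mathbb R^n\times(0,\infty)$ with constant intensity $1/\int F^+$. Say that a pair *reaches* $x$ if $u\le F^+(x/T-c)$, and that it *owns* $x$ if $u\le F(x/T-c)$. Owning implies reaching. Put $x$ in $C_T$ if exactly one pair reaches $x$ and that pair owns $x$.

The number of pairs reaching $x$ is Poisson with mean 1. Hence
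$$\Pr[x\in C_T]=e^{-1}\,\frac{\int F}{\int F^+}\ge e^{-96\Gamma-1}.$$

Suppose that $x,y\in C_T$ and $\|x-y\|_p\le RT$. By property 2, the owner $(c,u)$ of $y$ reaches $x$, so it is also the owner of $x$. Since $u>0$, both $x/T-c$ and $y/T-c$ lie in $[-1,1]^n$. $\square$

*Proof (Of the upper bound in Theorem 1).* If $B<16$, then $\Gamma\ge n/16$, and Alice sends $x$. Otherwise, let $C$ be the intersection of independent sets $C_T$, one for each power of two $T\in[1/4,m/2)$. There are at most $\log_2m+2$ such scales. So $C$ contains each point with probability at least $\alpha=e^{-(96\Gamma+1)(\log_2m+2)}$.

For distinct $x,y\in C$, choose the scale with $2T<\|x-y\|_\infty\le4T$. By Lemma 7,
$$\|x-y\|_p>RT\ge(2/\epsilon)\|x-y\|_\infty .$$
Thus $C$ is $(\epsilon/2)$-flat.

Take $\lceil(n\ln m+1)/\alpha\rceil$ independent copies of $C$. The expected number of uncovered points of $[m]^n$ is less than 1, so some choice covers them all. Since $m\ge n$ and $\Gamma\ge1$, we get $\log\chi(\epsilon/2)=O(\Gamma\log m)$. Fix this cover once and for all, and apply Lemma 1. $\square$

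*Explicit constructions.* Theorems 2 and 3 round both vectors to a shifted grid, so that the rounded vectors differ in few places. The difference is then recovered from a syndrome, as in secure sketches [4]. The main task is to agree on a good shift deterministically.

Let $M=B^{p/(p+1)}$, so that $1\le M\le\sqrt n$. If $M<192$, storing the vectors exactly meets both claimed bounds. Otherwise put
$$\kappa=\lfloor\sqrt{M/48}\rfloor\ge2,\qquad K=\kappa^2=\Theta(M),\qquad k=\lceil3n/K\rceil .$$
A *scale* is a power of two $T\ge\epsilon/6$. The *shifts* are $s_j=(j-\frac12)/K$ for $j\in[K]$. At scale $T$ and shift $j$, a number $a$ is rounded to $\lfloor a/T+s_j\rfloor$. We call $a$ *$w$-close* for $j$ if $a/T+s_j$ is at distance less than $w$ from $\mathbb Z$. At a given scale, a number is $\frac1{4K}$-close for at most one shift.

Write $f=x-y$. Call a scale *large* if $T\ge\epsilon\|f\|_p/6$. At a large scale, the set $H=\{i:|f_i|\ge T/(8K)\}$ satisfies
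$$|H|\le(48K/\epsilon)^p\le n(M/B)^p=n/M\le n/K. \tag{5}$$

Suppose that $x_i$ and $y_i$ are rounded with a common shift for each $i$, and let $v$ be the difference of the rounded vectors. Then $\|Tv-f\|_\infty<T$. At a large scale we also have $\|v\|_\infty\le6/\epsilon+1\le7n$.

Fix a prime $P\in(14n,28n]$. The *syndrome* of $v\in\mathbb Z^n$ is $\big(\sum_iv_i\,i^t\bmod P\big)_{0\le t<2k}$. It is linear and occupies $O(k\log n)$ bits. If $v$ has at most $k$ non-zero entries and $\|v\|_\infty\le7n$, Reed–Solomon decoding recovers $v$ from its syndrome in polynomial time. Let $g_T$ be $T$ times the decoded vector, or $0$ if decoding fails.

The decoder does not know which scales are large. Lepski's selection rule [13] deals with this, and the proof is in the Appendix.

**Lemma 8.** *Suppose that vectors $g_T\in T\mathbb Z^n$ are given for all scales up to some large scale, and that $\|g_T-f\|_\infty<T$ whenever $T$ is large. Let $T_0$ be the least scale such that $\|g_{T_0}-g_T\|_\infty\le2T$ for all given $T\ge T_0$. Then $\|g_{T_0}-f\|_\infty\le\epsilon\|f\|_p$.*

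It remains to arrange that $v$ has at most $k$ non-zero entries at every large scale. Storing syndromes for all $K$ shifts would cost $\Omega(n)$. Instead we arrange the shifts in $\kappa$ rows of $\kappa$, and store one full row together with one shift from each row. Adiprasito, Avvakumov and Karasev [1] used this set system to triangulate projective space.

*Proof (Of Theorem 2).* At scale $T$, the sketch of $x$ makes two selections, breaking ties by index.

- It selects the shift $j^*(x)$ for which the fewest coordinates of $x$ are $\frac1{4K}$-close.
- In each row, it selects the shift for which the fewest coordinates of $x$ are $\frac1{8K}$-close.

It records these indices. It also stores the syndrome of the rounding of $x$ for every shift in the row of $j^*(x)$, and for the shift selected in each row. This takes $O(\kappa k\log n)=O(nM^{-1/2}\log n)$ bits per scale.

When $T\ge4K\|x\|_\infty$, no coordinate is $\frac1{4K}$-close for any shift, and all roundings are zero. These records equal those of the zero vector, so the sketch omits them and stores $\|x\|_\infty$ instead. This leaves $O(\log(n+n\|x\|_\infty))$ scales. Since $nM^{-1/2}=n^{1-1/(2p+2)}\epsilon^{-p/(2p+2)}$, the length is as claimed.

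The decoder uses all scales up to the first one exceeding $n(\|x\|_\infty+\|y\|_\infty)$, which is large. At each scale it takes the shift $j$ that $y$ selected in the row of $j^*(x)$. Both sketches hold a syndrome for $j$, and their difference is the syndrome of $v$.

Let $T$ be large. By averaging, at most $n/K$ coordinates of $x$ are $\frac1{4K}$-close for $j^*(x)$. If $y_i$ is $\frac1{8K}$-close for $j^*(x)$ and $i\notin H$, then $x_i$ is one of these. By (5), at most $2n/K$ coordinates of $y$ are $\frac1{8K}$-close for $j^*(x)$. The same bound holds for $j$, which minimizes this count within the row.

If $v_i\ne0$, then either $i\in H$ or $y_i$ is $\frac1{8K}$-close for $j$. Hence $v$ has at most $3n/K\le k$ non-zero entries, and Lemma 8 applies. $\square$

*Proof (Of the upper bound in Theorem 3).* Use all scales up to the first one exceeding $nm$. There are $O(\log m)$ of them, and the last is large.

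Divide $[n]$ into $\lceil n/(K-1)\rceil$ blocks of at most $K-1$ consecutive indices. During the first sweep, buffer one block at a time. At each scale there is a shift for which no entry of the block is $\frac1{4K}$-close, since each entry rules out at most one of the $K$ shifts. Record such a shift, and add the rounded entries to the syndrome for that scale. During the second sweep, round each $y_i$ with the shift recorded for its block, and subtract it from the syndrome.

At a large scale, $v_i\ne0$ implies $i\in H$. By (5), $v$ has at most $k$ non-zero entries, and Lemma 8 applies.

The shifts and syndromes occupy $O((n/K)\log n\log m)$ bits. The buffer occupies $O(K\log m)$ bits, and $K\le n/K$ because $K\le M\le\sqrt n$. Finally, $n/K=O(n/M)$ and $n/M=(n/\epsilon)^{p/(p+1)}$. $\square$

## References

1. K. Adiprasito, S. Avvakumov, R. Karasev. A subexponential size triangulation of $\mathbb RP^n$. arXiv:2009.02703.
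2. G. Cormode, S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. *J. Algorithms*, 2005.
3. A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Veselý, M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.
4. Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.*, 2008.
5. J. Feigenbaum, S. Kannan, M. Strauss, M. Viswanathan. An approximate $L^1$-difference algorithm for massive data streams. *SIAM J. Comput.*, 2002.
6. S. Ganguly. Lower bounds on frequency estimation of data streams. *CSR*, 2008.
7. S. Ganguly. Deterministically estimating data stream frequencies. *COCOA*, 2009.
8. S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. arXiv:cs/0609032.
9. H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
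10. J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. arXiv:1905.02358.
11. A. Kamath, E. Price, D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. arXiv:2105.11338.
12. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
13. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.
14. J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 1982.
15. J. Nelson, H. L. Nguyen, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.
16. H. S. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Trans. Inform. Theory*, 1976.

## A Proofs

*Proof (Of Lemma 6).* Put $\theta=Rn^{-1/p}=8/B\le1/2$, so that $hn\theta=8\Gamma$. If $\|w\|_p\le R$, then
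$$\sum_i(|w_i|/\theta)^p\le n\qquad\text{and}\qquad\|w\|_1\le n\theta. \tag{6}$$

*Case 1: $h=\ln(eB)$.* Take
$$F(x)=e^{-h\|x\|_1}\,\mathbf 1[\|x\|_\infty\le1],\qquad F^+(x)=e^{hn\theta}e^{-h\|x\|_1}.$$
Property 1 is clear, and property 2 follows from (6). Since $e^{-h}=1/(eB)$,
$$\frac{\int F^+}{\int F}=e^{8\Gamma}(1-e^{-h})^{-n}\le e^{8\Gamma+n/B}\le e^{9\Gamma}.$$

*Case 2: $h=q<\ln(eB)$.* Take $F(x)=\prod_i(1-|x_i|)_+^q$, where $t_+=\max\{t,0\}$. Property 1 is again clear. Put
$$\delta=2q\theta\,2^{-q}\le1,\qquad a_0=\delta^{1/q}\le1 .$$
For $a\in\mathbb R$, write $b=\max\{a,a_0\}$ and define
$$\psi(a)=b^q\exp\Big(\frac{q(a-b)}b+\frac\delta{b^q}\Big).$$

For $s\ge0$, Young's inequality gives
$$\frac{qs}b=2q\theta\cdot\frac s\theta\cdot\frac1{2b}\le2q\theta\Big(\frac s\theta\Big)^p+\frac\delta{b^q}.$$
Using $t_+\le e^{t-1}$ with $t=(a+s)/b$, we get
$$(a+s)_+^q\le b^q\,e^{q(a+s-b)/b}\le\psi(a)\,e^{2q\theta(s/\theta)^p}.$$
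Apply this with $a=1-|x_i|$ and $s=|w_i|$, noting that $1-|x_i+w_i|\le a+s$. By (6), property 2 holds for
$$F^+(x)=e^{2q\theta n}\prod_i\psi(1-|x_i|).$$

For $a\ge a_0$ we have $\psi(a)=a^qe^{\delta/a^q}\le a^q+2\delta$, because $e^t\le1+2t$ on $[0,1]$. For $a<a_0$ we have $\psi(a)=e\delta\,e^{q(a-a_0)/a_0}$. Hence
$$\int_{-\infty}^1\psi(a)\,da\le\frac1{q+1}+2\delta+\frac{e\delta a_0}q\le\frac1{q+1}+5\delta\le\frac{1+10q\theta}{q+1},$$
where the last step uses $q+1\le2^q$. Since $\int_0^1a^q\,da=1/(q+1)$,
$$\frac{\int F^+}{\int F}\le e^{2q\theta n}(1+10q\theta)^n\le e^{12q\theta n}=e^{96\Gamma}.\qquad\square$$

*Proof (Of Lemma 8).* If $f=0$, every scale is large. Then $g_T\in T\mathbb Z^n$ and $\|g_T\|_\infty<T$ force $g_T=0$ for all $T$.

Otherwise $\|f\|_p\ge1$, so the least large scale $T^*$ is the least power of two that is at least $\epsilon\|f\|_p/6$. Thus $T^*<\epsilon\|f\|_p/3$. For every given $T\ge T^*$,
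$$\|g_{T^*}-g_T\|_\infty\le T^*+T\le2T,$$
so $T_0\le T^*$. Therefore
$$\|g_{T_0}-f\|_\infty\le\|g_{T_0}-g_{T^*}\|_\infty+\|g_{T^*}-f\|_\infty\le3T^*\le\epsilon\|f\|_p .\qquad\square$$
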